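# Learning of Population Dynamics from Partly Paired Snapshots: The Threshold for Hidden Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two snapshots of an evolving population may contain some of the same individuals, with no record of which ones. We determine what these hidden pairs are worth. Each snapshot has $N$ points in dimension $D\ge2$, the two share $m$ particles, and they are one implicit step of length $\tau$ apart under an $\alpha$-smooth force. Up to logarithms, the threshold is $m_\star=(N^2\tau^D)^{1/(\alpha+1)}$. Below it, the minimax risk is that of independent snapshots. Above it, the risk is what it would be if every pair were labelled, and the pairs can be found in polynomial time. For gradient (JKO) dynamics, the risk jumps by a power of $N$ at the threshold exactly when $D\le3$. For general forces, it jumps in every dimension, from order one to $m^{-2\alpha/D}$. We also locate the threshold for incompressible flows with noisy steps.

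## 1 Introduction

Methods for learning population dynamics infer a force from samples taken at a few times. One family of them models each transition as a step of the Jordan–Kinderlehrer–Otto (JKO) scheme (Bunne et al., 2022; Terpin et al., 2024; Persiianov et al., 2025).

Persiianov et al. (2025) noticed that a benchmark for these methods reused the same particles at all times. Replacing these *paired* data by independent, *unpaired* samples multiplied the force error by as much as $10^3$ for their solver and $10^5$ for its predecessor. Their Appendix A.3 varies the fraction of shared particles experimentally and leaves the theory open.

The two extremes can be understood with existing tools. Unpaired data pose the problem of estimating an optimal transport map. With fully paired data, optimal assignment reveals the pairs, and interpolation does the rest. In between, the solver faces $m$ true pairs among $N^2$ candidates. It needs the map to recognize the pairs, and the pairs to improve the map. The same difficulty arises when unmarked individuals are detected only some of the time, and when point clouds with partial overlap are registered.

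**Contributions.**

1. **Minimax rates:** We find the optimal risk as a function of $(N,m,\tau)$, up to logarithms. It shows a discontinuous transition, with critical dimension four for gradient dynamics (Theorem 3.1).
2. **Algorithm:** A local search finds the force and the pairs above the threshold, without knowing $m$. Below the threshold, a smooth incompressible flow can make the pairs undetectable (Theorems 3.2 and 3.3).
3. **The inverse JKO loss:** We bound its error at every pairing fraction and show that in the plane it misses the transition (Theorem 3.4).

**Notation.** We work on $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ with $D\ge2$, and $|x-y|$ is the torus distance. Fix $\alpha>1$ and $\Lambda\ge1$, and put $\ell=\lceil\alpha\rceil-1$. The norm $\|\cdot\|_{C^\alpha}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-Hölder constants of those of order $\ell$. Constants $c,C,\tau_0$ depend only on $(D,\alpha,\Lambda)$, and $N$ is large in terms of these. We set $L=\log N$ and write $\approx$ for equality up to constants and powers of $L$.

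## 2 Background

**The JKO Scheme.** For a potential $V$, one step of the scheme (Jordan et al., 1998) is
$$\rho_1=\arg\min_\rho\Big\{\int V\,d\rho+\frac1{2\tau}W_2^2(\rho,\rho_0)\Big\}.$$
If $\tau\|\nabla^2V\|_\infty<1$, it moves a particle from $x$ to the unique $y$ with $x=y+\tau\nabla V(y)$. More generally, the implicit Euler step of $\dot y=-u(y)$ is described by the backward map
$$S=\mathrm{id}+\tau u,\qquad \rho_0=S\sharp\rho_1 .$$

**The Inverse JKO Loss.** Let $X_j$ be the early samples and $Y_i$ the late ones. With its inner minimization solved exactly, the objective of Persiianov et al. (2025) is
$$\widehat{\mathcal L}(V)=\frac1N\sum_j\min_z\Big\{V(z)+\frac{|X_j-z|^2}{2\tau}\Big\}-\frac1N\sum_iV(Y_i).\tag{1}$$

## 3 Learning from Hidden Pairs

We state the problem (§3.1), describe the estimator (§3.2), and then give the results (§3.3).

### 3.1 Problem statement

Assume $\|u\|_{C^\alpha}\le1$, $\Lambda^{-1}\le\rho_1\le\Lambda$, and $N^{-1/2}\le\tau\le\tau_0$ with $\tau_0$ small. Both $u$ and $\rho_1$ are unknown.

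Draw $2N-m$ independent particles, each with a late position $Y\sim\rho_1$ and an early position $X=S(Y)$. Of these, $m$ are recorded at both times, $N-m$ only early, and $N-m$ only late. The data are the two lists of $N$ positions, independently shuffled.

The risk of an estimator is $\mathbb E\int|\hat u-u|^2d\rho_1$. Define
$$m_\star=\max\big\{1,(N^2\tau^D)^{\frac1{\alpha+1}}\big\},\qquad R_0=(N\tau^2)^{-\frac{2\alpha}{2\alpha-2+D}}.$$

The form of $m_\star$ has a simple explanation. Knowing $m$ pairs determines $S$ to accuracy $\tau m^{-\alpha/D}$. A tube of that width around the graph of $S$ contains about $N^2\tau^Dm^{-\alpha}$ false pairs. True pairs outnumber these when $m>m_\star$.

### 3.2 Methodology: certified local matching

Call $h=2^{-j}\in[1/N,1/2]$ *admissible* if $m_\star h^D\le1$. For each admissible $h$, tile the torus by cubes $Q$ of side $h$. Cut each cube into $k^D$ equal subcubes $Q'$, with $k$ from Lemma A.1.

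1. The *candidates* on $Q$ are the polynomial vector fields $P$ of degree at most $\ell$ whose coefficients, about the centre of $Q$, lie in $[-1,1]\cap N^{-\alpha}\mathbb Z$. By Taylor's theorem, some candidate $P^*$ is within $(C_1-1)h^\alpha$ of $u$ on $Q$, where $C_1=C_1(D,\alpha)$.
2. For a candidate $P$ and a subcube $Q'$, join $Y_i$ to $X_j$ when
$$Y_i\in Q'\quad\text{and}\quad|X_j-Y_i-\tau P(Y_i)|\le\delta:=C_1\tau h^\alpha.\tag{2}$$
3. *Accept* $P$ if this bipartite graph has a matching of size $3\lceil L\rceil$ for every subcube of $Q$.

Let $\hat h$ be the smallest admissible scale at which every cube has an accepted candidate. Output one such candidate on each cube, or report failure if there is no such scale. The running time is $N^{O(1)}$.

### 3.3 Theoretical aspects

All proofs are in Appendix A.

**Theorem 3.1** (Minimax rates). *Up to $\approx$, the minimax risk is as follows. The lower bounds hold without logarithmic factors.*

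| Class of forces | $m\le m_\star/L^{D+2}$ | $m\ge L^2m_\star$ | Pairs labelled, any $m\ge1$ |
|---|---|---|---|
| $u=\nabla V$ | $R_0$ | $\min\{R_0,m^{-2\alpha/D}\}$ | $\min\{R_0,m^{-2\alpha/D}\}$ |
| all $u$ | $1$ | $m^{-2\alpha/D}$ | $m^{-2\alpha/D}$ |

For gradient forces, labelled pairs begin to help at $m_0=(N\tau^2)^{D/(2\alpha-2+D)}$. When $N^2\tau^D\ge1$, which always holds for $D\le4$,
$$(m_\star/m_0)^{(\alpha+1)(2\alpha-2+D)}=(N^{\alpha-1}\tau^{-D})^{4-D}.$$
For $D\ge4$, labels therefore never improve the rate beyond logarithms. For $D=2,3$, they are indispensable between $m_0$ and $m_\star$, and the unlabelled risk drops by a power of $N$ at $m_\star$.

For example, take $D=2$, $\alpha=3$ and $\tau$ fixed. The risk stays at $N^{-1}$ until $m\approx\sqrt N$ and then falls to $N^{-3/2}$.

**Theorem 3.2** (All or nothing).

*(a) Let $m\ge L^2m_\star$. With probability $1-o(1)$, the estimator of §3.2 satisfies $\|\hat u-u\|_\infty\le C(L/m)^{\alpha/D}$. It also yields a list containing every true pair and $o(m)$ false ones.*

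*(b) Let $m\le m_\star/L^{D+2}$ and let $\rho_1$ be uniform. For every constant vector $a$ there is a random volume-preserving $S=\mathrm{id}+\tau u$, with $\|u-a\|_{C^\alpha}\le C/L$, such that:*

- *the law of the data is within $CL^{-1/2}$ in total variation of the law of $2N$ independent uniform points;*
- *any list of $m$ pairs computed from the data contains $o(m)$ true pairs in expectation.*

The phenomenon survives noise, including noise larger than the spacing between particles.

**Theorem 3.3** (Noisy steps). *Let $\rho_1$ be uniform and $S$ volume-preserving. Add to each early position an independent vector, uniform in the ball of radius $\sigma=\tau h^\alpha$, where $h\in[m_\star^{-1/D},1/2]$ is dyadic. Put $m_\sigma=N(\sigma/h)^{D/2}$.*

*(a) If $m\ge L^3m_\sigma$, a polynomial-time estimator that knows $m$ and $\sigma$ achieves $\|\hat u-u\|_\infty\le C\sigma/\tau$ with probability $1-o(1)$.*

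*(b) If $m\le m_\sigma/L^{D+2}$, the total variation bound of Theorem 3.2(b) holds, and the minimax risk is at least $c$.*

Finally, let $\hat V_F$ maximize (1) over trigonometric polynomials of degree at most $F$ with $\|\nabla V\|_{C^\alpha}\le C_2$, for a large enough constant $C_2$.

**Theorem 3.4** (Quality bounds for the inverse JKO loss). *Let $u=\nabla V^*$, $q=1-m/N$ and $1\le F\le N$. Then*
$$\mathbb E\int|\nabla\hat V_F-\nabla V^*|^2d\rho_1\le C\Big[F^{-2\alpha}+\frac{qF^{D-2}L}{N\tau^2}+\Big(\frac LN\Big)^{2\alpha/D}\Big].$$
*If $D=2$, $V^*=0$ and $\rho_1$ is uniform, the left side is at least $cq/(N\tau^2L)$ for every such $F$.*

With half of the particles shared in the plane, this estimator thus has worst-case error $\approx1/(N\tau^2)$ at best. The optimal error is $\approx N^{-\alpha}$.

## 4 Related Works

### 4.1 Learning dynamics from snapshots

For fixed $\tau$, the rate $R_0$ is due to Hütter and Rigollet (2021). Our proof of Theorem 3.4 uses the curvature of the semi-dual objective, as do their analysis and Theorem 3.1 of Persiianov et al. (2025). That marginals can conceal rotational motion is well known (Weinreb et al., 2018; Nguyen and Malysheva, 2026). Theorem 3.1 says how much unlabelled overlap removes this ambiguity.

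Wei and Lu (2026) learn interacting systems from unlabelled snapshots and ask how labelled and unlabelled minimax rates compare. The preprint arXiv:2612.34155 obtains minimax rates for near-identity transport from unlabelled snapshots, with a lower bound that persists when identities are revealed. Our main lower bound fails when identities are revealed, so it requires a different argument.

### 4.2 Hidden correspondences

Inference from shuffled pairs is the broken-sample problem (Bai and Hsing, 2005). Slawski and Sen (2024) study permuted and unlinked regression for gradients of convex functions. Hang et al. (2026) study two-sample tests under hidden pairing.

The closest geometric antecedent is the work of Arias-Castro et al. (2005, 2006) on Hölder curves among $n$ independent clutter points. Their critical size $n^{1/(\alpha+1)}$ formally becomes $m_\star$ at $n=N^2$, and they also search over polynomial pieces. In our problem the $N^2$ candidates are generated by only $2N$ points, and the unknown map also shapes the marginals.

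Counting matches for each candidate model is the principle of RANSAC (Fischler and Bolles, 1981). The lower bound combines the standard truncated second-moment method with local nondeterminism (Berman, 1973). To our knowledge, the threshold for hidden partial pairing and the resulting rates are new.

## 5 Discussion

**Implications.** The synthetic experiments of Persiianov et al. (2025) use $D=2$, $\tau=0.01$ and at most $10^4$ points per snapshot. The effective unpaired sample size $N\tau^2$ is then at most one, whereas the paired rate does not involve $\tau$. This agrees qualitatively with the large gaps they report. Their neural solver is not literally $\hat V_F$, and we ran no experiments.

**Limitations.** We treat one step on the torus, exclude $D=1$, and leave a logarithmic window around each threshold. The exponent in the running time grows quickly with $D$ and $\alpha$. With noise, we locate the threshold only for uniformly seeded incompressible flows, and we do not claim that the accuracy $\sigma/\tau$ is optimal. Destructive assays have $m=0$ and gain nothing.

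## References

- Arias-Castro, Donoho, Huo, Tovey (2005). Connect the dots: how many random points can a regular curve pass through? *Adv. Appl. Probab.*
- Arias-Castro, Donoho, Huo (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.*
- Bai, Hsing (2005). The broken sample problem. *Probab. Theory Relat. Fields.*
- Berman (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*
- Bunne, Papaxanthos, Krause, Cuturi (2022). Proximal optimal transport modeling of population dynamics. *AISTATS.*
- de la Peña, Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*
- Fischler, Bolles (1981). Random sample consensus. *Commun. ACM.*
- Giné, Latała, Zinn (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II.*
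- Hang, Tang, Wang, Wang (2026). Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593.
- Hütter, Rigollet (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.*
- Jordan, Kinderlehrer, Otto (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*
- *Learning near-identity transport from unlabelled particle snapshots* (2026). arXiv:2612.34155.
- Nguyen, Malysheva (2026). Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.
- Persiianov, Chen, Mokrov, Tyurin, Burnaev, Korotin (2025). Learning of population dynamics: inverse optimization meets JKO scheme. arXiv:2506.01502.
- Slawski, Sen (2024). Permuted and unlinked monotone regression in $\mathbb R^d$. *JMLR.*
- Terpin, Lanzetti, Gadea, Dörfler (2024). Learning diffusion at lightspeed. *NeurIPS.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
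- Wei, Lu (2026). Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
- Weinreb, Wolock, Tusi, Socolovsky, Klein (2018). Fundamental limits on dynamic inference from single-cell snapshots. *PNAS.*

## A Proofs

### A.1 Auxiliary results

**Lemma A.1** (Subcubes). *There is $k=k(D,\alpha)$ such that, when a cube $Q$ of side $h$ is cut into $k^D$ subcubes $Q'$, every vector field $f$ satisfies*
$$\sup_Q|f|\le2\max_{Q'}\inf_{Q'}|f|+Ch^\alpha\|f\|_{C^\alpha(Q)}.$$

*Proof.* By equivalence of norms, a polynomial field $P$ of degree at most $\ell$ has Lipschitz constant at most $Ch^{-1}\sup_Q|P|$ on $Q$. For large $k$, it follows that $|P|\ge\frac12\sup_Q|P|$ on a subcube containing a maximum point. Apply this to the Taylor polynomial of $f$. ∎

Take $n\le N$ independent points from $\rho_1$, and suppose $nh^D\ge C_0L$ with $C_0$ large. By Chernoff's bound, with probability at least $1-N^{-2\alpha}$,
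$$\text{every subcube }Q'\text{ contains at least }n|Q'|/(2\Lambda)\ge3\lceil L\rceil\text{ points}.\tag{3}$$
Choose the smallest such dyadic $h$ and sum the square of Lemma A.1 over the cubes. On the event (3), every $f$ satisfies
$$\int|f|^2\le\frac Cn\sum_i|f(Y_i)|^2+C(L/n)^{2\alpha/D}\|f\|_{C^\alpha}^2.\tag{4}$$
This inequality is trivial when $n=O(L)$.

Call a point set *separated* if its pairwise distances are at least $N^{-2}$. Call a map *2-bi-Lipschitz* if it changes distances by a factor between $1/2$ and $2$.

**Lemma A.2** (Few bi-Lipschitz matchings). *There are at most $(CL)^n$ 2-bi-Lipschitz bijections from a separated $n$-point set onto any given $n$-point set.*

*Proof.* Order the domain so that each $y_i$ is a point farthest from its predecessors. Let $r_i$ be that distance, attained at the predecessor $y_{p(i)}$. Put $n_1=n$, and for $i\ge2$ let $n_i$ count the domain points within $5r_i$ of $y_i$.

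Suppose the images of $y_1,\dots,y_{i-1}$ are fixed and extend to a 2-bi-Lipschitz bijection $\phi$. Any possible image of $y_i$ lies within $2r_i$ of $\phi(y_{p(i)})$. Its preimage under $\phi$ then lies within $4r_i$ of $y_{p(i)}$. Hence there are at most $n_i$ choices.

The points with $r_i\in[r,2r)$ are at mutual distance at least $r$. Each domain point is therefore counted in at most $C$ of the corresponding $n_i$. There are $O(L)$ dyadic scales, so $\sum_in_i\le CLn$. The AM–GM inequality gives $\prod_in_i\le(CL)^n$. ∎

### A.2 Upper bounds

**Proof of Theorem 3.2(a).** Fix an admissible $h$, a subcube and a candidate. Both marginals have bounded densities, so two distinct particles satisfy (2) with probability at most $Ch^D\delta^D$. Moreover,
$$N^2h^D\delta^D\le C(m_\star h^D)^{\alpha+1}\le C.$$

A particle occurs in at most two edges of a matching. A matching of $3\lceil L\rceil$ false edges thus contains $\lceil L\rceil$ edges with no particle in common, and these are independent. Its probability is at most $C^{\lceil L\rceil}/\lceil L\rceil!$, which is smaller than any power of $N$. By a union bound, with probability at least $1-N^{-2\alpha}$ there is no such matching for any scale, subcube or candidate.

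On this event, an accepted $P$ matches a true pair in each subcube. At that pair, $|P-u|\le C_1h^\alpha$. Lemma A.1 shows that, for every $m$, any output satisfies
$$\|\hat u-u\|_\infty\le C_3\hat h^\alpha.\tag{5}$$

Now let $m\ge L^2m_\star$. The smallest dyadic $h$ with $mh^D\ge C_0L$ is admissible. By (3) for the shared particles, $P^*$ is accepted on every cube. Hence $\hat h\le h\le C(L/m)^{1/D}$.

List all $(i,j)$ with $|X_j-Y_i-\tau\hat u(Y_i)|\le C_3\tau\hat h^\alpha$. By (5), the list contains every true pair. A listed false pair has $|X_j-S(Y_i)|\le2C_3\tau h^\alpha$, and the expected number of false pairs with this property is at most $Cm_\star^{\alpha+1}(L/m)^\alpha=o(m)$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.4.** Put $Y'_j=S^{-1}(X_j)$ and $\nu=N^{-1}(\sum_j\delta_{Y'_j}-\sum_i\delta_{Y_i})$. The $Y_j'$ are independent with law $\rho_1$. Shared particles cancel in $\nu$, so each Fourier coefficient satisfies $\mathbb E|\hat\nu(\omega)|^2\le2q/N$. Hence
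$$Z^2:=\sum_{0<|\omega|_\infty\le F}\frac{|\hat\nu(\omega)|^2}{4\pi^2|\omega|^2}\quad\text{satisfies}\quad\mathbb EZ^2\le\frac{CqF^{D-2}L}N .$$
For $V$ of degree at most $F$, we have $|\nu(V)|\le Z\|\nabla V\|_{L^2}$.

Lift to $\mathbb R^D$ and take a feasible $V$. The function $z\mapsto V(z)+|S(y)-z|^2/(2\tau)$ has Hessian between $1/(2\tau)$ and $3/(2\tau)$. Its gradient at $y$ is $\nabla(V-V^*)(y)$. Its value at $y$ therefore exceeds its minimum by an amount $\Delta_V(y)$ with
$$\tfrac\tau3|\nabla(V-V^*)(y)|^2\le\Delta_V(y)\le\tau|\nabla(V-V^*)(y)|^2.$$
Substituting in (1) gives
$$\widehat{\mathcal L}(V)=\text{const}+\nu(V)-\frac1N\sum_j\Delta_V(Y_j').\tag{6}$$

A de la Vallée Poussin mean $V_F$ of $V^*$ is feasible and has $\|\nabla(V_F-V^*)\|_\infty\le CF^{-\alpha}$. Let $e=\|\nabla(\hat V_F-V^*)\|_{L^2}$. Combining $\widehat{\mathcal L}(\hat V_F)\ge\widehat{\mathcal L}(V_F)$ with (6) and (4), we obtain
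$$e^2\le CF^{-2\alpha}+C(L/N)^{2\alpha/D}+C\tau^{-1}Z(e+F^{-\alpha}).$$
Solve for $e$ and take expectations. On the exceptional event of (4), use $e\le C$. This proves the upper bound.

For the lower bound, assume $q>0$ and let $\varphi(y)=\cos2\pi y_1$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $|\nu(\varphi)|\ge c\sqrt{q/N}$ and $Z^2\le CqL/N$. For small $c'$, the potentials $\pm c'\tau^{-1}\sqrt{q/N}\,\varphi$ are feasible. Using the better sign in (6) yields
$$\frac{cq}{N\tau}\le\widehat{\mathcal L}(\hat V_F)-\widehat{\mathcal L}(0)\le Z\|\nabla\hat V_F\|_{L^2},$$
which gives the claim. ∎

### A.3 Hiding the pairs

From now on $\rho_1$ is uniform. Fix $h\in[N^{-1},1]$ and put $M=h^{-D}$. For an ordered tuple $y=(y_1,\dots,y_n)$, define
$$d_i=\min\Big\{h,\min_{j<i}|y_i-y_j|\Big\},\qquad W(y)=\prod_id_i^{-D}.$$
We use random maps $S$, independent of the late positions, with three properties:

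- **(H1)** $S$ is 2-bi-Lipschitz.
- **(H2)** $S\sharp\rho_1$ has density at most $1+\eta$, for a deterministic $\eta\in[0,1]$.
- **(H3)** For separated $y$, the vector $(S(y_i))_i$ has a density $p_y\le A^nW(y)^\alpha$, where $A=C(L^2/\tau)^D$.

Such maps are constructed in §A.4. Let $\widetilde{\mathbb P}$ denote the modified experiment in which the $N-m$ unshared early points are replaced by independent uniform points.

Encode the hidden matching as $\pi=(a,b)$, where the independent uniform injections $a,b:[m]\to[N]$ give the late and early indices of the shared particles. Write $|\pi\cap\pi'|$ for the number of index pairs common to two matchings.

**Lemma A.3** (Second moment). *Assume (H1)–(H3) and $m\le m_\star/L^{D+2}$. There is an event $G$, depending only on the late positions of the shared particles, with $\mathbb P(G^c)\le3/L$ and the following property. Given $\pi$, the law of the data under $\widetilde{\mathbb P}$, restricted to $G$, has a density $f_\pi$. For independent $\pi,\pi'$,*
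$$\mathbb E_{\pi,\pi'}\Big[2^{|\pi\cap\pi'|}\int f_\pi f_{\pi'}\Big]\le e^{\eta m^2/N}\Big(1+\frac2Le^{\alpha M/L}\Big).\tag{7}$$

*Proof.* The case $m=0$ is trivial. Otherwise $m_\star^{\alpha+1}=N^2\tau^D$.

*Step 1: truncation.* Given the preceding points, the integral of $d_i^{-D}$ over separated positions $y_i$ is at most $M+C_4L(i-1)$. Thus
$$w_n:=\int_{\text{separated}}W(y)\,dy\le\prod_{i=0}^{n-1}(M+C_4Li).$$
The binomial series and convexity of the exponential give
$$\sum_{n\ge1}\frac{w_n}{n!\,L^{2n}}\le(1-C_4/L)^{-M/(C_4L)}-1\le e^{2M/L^2}-1\le\frac2Le^{M/L}.\tag{8}$$

For $I\subset[m]$, let $G_I$ be the event that the late positions $y_I$ of the shared particles in $I$ are separated and
$$W(y_B)\le e^{M/L}(L^2m)^{|B|}\quad\text{for every nonempty }B\subset I.\tag{9}$$
Tuples are ordered by particle number. Set $G=G_{[m]}$. Markov's inequality, a union bound over $B$ and (8) give $\mathbb P(G^c)\le2/L+Cm^2N^{-2D}\le3/L$.

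*Step 2: integrating out unshared variables.* Put $f_I(y,x)=\mathbf 1_{G_I}(y)p_y(x)$. Then $f_\pi$ is $f_{[m]}$ evaluated at the coordinates selected by $\pi$. Since $G_I\subset G_{I\setminus i}$, we have almost everywhere
$$\int f_I\,dx_i\le f_{I\setminus i},\qquad\int f_I\,dy_i\le(1+\eta)f_{I\setminus i}.\tag{10}$$
For the second inequality, condition on $S$ and on the other particles, and apply (H2) to $S(Y_i)$.

Start from $\int f_\pi f_{\pi'}$, where $\pi'=(a',b')$. As long as some variable occurs in exactly one factor, integrate it out using (10), taking an $x$-variable whenever possible. The procedure stops at sets $I,I'\subset[m]$ of a common size $n$, with
$$a(I)=a'(I'),\qquad b(I)=b'(I').$$
Common pairs are never removed, so $|\pi\cap\pi'|\le n$. Each factor $1+\eta$ comes from removing a pair whose $x$-variable was still shared. The number of these factors is thus at most
$$s=|b([m]\setminus I)\cap b'([m]\setminus I')|.$$
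What remains is $\int f_I(y,x)f_{I'}(y_\beta,x_\gamma)\,dx\,dy$. Here $\beta,\gamma:I'\to I$ are the bijections with $a'=a\circ\beta$ and $b'=b\circ\gamma$ on $I'$.

*Step 3: the remaining integral.* By (H1), we may take $p_y(x)=0$ unless $y_i\mapsto x_i$ is 2-bi-Lipschitz. By Lemma A.2 and (H3), the sum of $f_I(y,\cdot)$ over all reorderings of any $x$ is at most $(CLA)^n\mathbf 1_{G_I}W(y)^\alpha$.

Change variables to move the reordering $\gamma$ onto the first factor. Using $\int f_{I'}\,dx\le1$ and (9), we get for $n\ge1$
$$\sum_\gamma\int f_I(y,x)f_{I'}(y_\beta,x_\gamma)\,dx\,dy\le e^{(\alpha-1)M/L}\big[CLA(L^2m)^{\alpha-1}\big]^nw_n.\tag{11}$$
For $n=0$ the remaining integral equals one.

*Step 4: counting.* Fix $\pi$, and bound the expectation over $\pi'$ by the sum over all $(I,I',\beta,\gamma)$. Each choice specifies an event of probability $(N)_n^{-2}$, where $(N)_n=N!/(N-n)!$. On that event $s$ is hypergeometric, and
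$$\mathbb E(1+\eta)^s=\sum_j\eta^j\,\mathbb E\binom sj\le\sum_j\eta^j\binom mj\Big(\frac mN\Big)^j\le e^{\eta m^2/N}.$$
The choices of $(I,I',\beta)$ contribute $\binom mn^2n!/(N)_n^2\le(m/N)^{2n}/n!$. With (11), the left side of (7) is at most
$$e^{\eta m^2/N}\Big[1+e^{(\alpha-1)M/L}\sum_{n\ge1}\frac{\lambda^nw_n}{n!}\Big],\qquad\lambda=2CLA(L^2m)^{\alpha-1}\frac{m^2}{N^2}.$$
Finally, $\lambda\le CL^{2D+2\alpha-1}(m/m_\star)^{\alpha+1}\le L^{-2}$, so (8) applies. ∎

### A.4 Random maps

Choose a smooth $\zeta$ supported in $(-1,1)^D$ and equal to one on $[-\frac34,\frac34]^D$. Define a matrix field $\Phi$ by taking its $j$-th column to be

- $\nabla(\zeta y_j)$ in the *gradient case*;
- $\partial_l(\zeta y_l)e_j-\partial_j(\zeta y_l)e_l$, for some $l\ne j$, in the *incompressible case*.

In both cases $\Phi$ is the identity matrix on $[-\frac34,\frac34]^D$. In the second, its columns are divergence-free.

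For dyadic $r$ between $N^{-2}/(8\sqrt D)$ and $h/(4\sqrt D)$, set
$$v_r(y)=L^{-2}r^\alpha\sum_{z\in r\mathbb Z^D/\mathbb Z^D}\Phi\Big(\frac{y-z}r\Big)\xi_{r,z},$$
where the $\xi_{r,z}$ are independent and uniform in $[-1,1]^D$. There are $O(L)$ scales, and
$$\|v_r\|_\infty\le CL^{-2}r^\alpha,\qquad\|\nabla v_r\|_\infty\le CL^{-2}r^{\alpha-1},\qquad\|v_r\|_{C^\alpha}\le CL^{-2}.\tag{12}$$

In the gradient case, let $S=\mathrm{id}+\tau(u_0+\sum_rv_r)$, for a fixed gradient field with $\|u_0\|_{C^\alpha}\le\frac12$.

In the incompressible case, apply the time-$\tau$ flows of the $v_r$ in order from finest to coarsest, and then translate by $\tau a$. The resulting $S$ preserves volume. By (12) and Grönwall's inequality, $\|S-\mathrm{id}-\tau a\|_{C^\alpha}\le C\tau/L$.

Both constructions satisfy (H1) when $\tau_0$ is small.

**Lemma A.4** (Local nondeterminism). *In both constructions, if $d_i\ge N^{-2}$, then the conditional density of $S(y_i)$ given $S(y_1),\dots,S(y_{i-1})$ is at most $Ad_i^{-\alpha D}$. In particular, (H3) holds.*

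*Proof.* Choose the dyadic $r\in(d_i/(8\sqrt D),d_i/(4\sqrt D)]$ and a grid point $z$ nearest to $y_i$. Condition on all coefficients except $\xi=\xi_{r,z}$.

The field carrying $\xi$ is supported within $3d_i/8$ of $y_i$. The flows at scales up to $r$ move points by $o(r)$. So in both cases the values $S(y_j)$ with $j<i$ do not depend on $\xi$.

In the gradient case, $S(y_i)$ is a constant plus $\tau L^{-2}r^\alpha\xi$.

In the incompressible case, the trajectory of $y_i$ under the flow at scale $r$ stays where $\Phi((\cdot-z)/r)$ is the identity. Its endpoint has derivative $\tau L^{-2}r^\alpha(I+O(L^{-2}))$ in $\xi$, so it is an injective function of $\xi$ on the cube. The later maps preserve volume and do not involve $\xi$.

In either case, the conditional density is at most $C(\tau L^{-2}r^\alpha)^{-D}$. ∎

### A.5 Lower bounds

**Proof of Theorem 3.2(b).** Use the incompressible construction with $h=1$. Then $M=1$, $\eta=0$, and $\widetilde{\mathbb P}$ is the true experiment.

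By Lemma A.3, $\bar f=\mathbb E_\pi f_\pi$ satisfies $\int\bar f\ge1-3/L$ and $\int\bar f^2\le1+C/L$. Hence $\int(\bar f-1)^2\le C/L$. Together with $\mathbb P(G^c)\le3/L$, this proves the total variation bound.

Next put $f_{ij}=\mathbb E_\pi[f_\pi\mathbf 1_{(i,j)\in\pi}]$. Since $n\le2^n-1$ for integers $n\ge0$, inequality (7) gives
$$\sum_{i,j}\int f_{ij}^2=\mathbb E\Big[|\pi\cap\pi'|\int f_\pi f_{\pi'}\Big]\le1+\frac CL-\int\bar f^2\le\frac{C'}L.$$
Let $\hat\pi$ be a list of $m$ pairs. Its expected number of true pairs on $G$ is $\int\sum_{(i,j)\in\hat\pi}f_{ij}$, which is at most $\sqrt{C'm/L}$ by Cauchy–Schwarz. The event $G^c$ adds at most $3m/L$. ∎

**Proof of Theorem 3.1.**

*Upper bounds.* For gradient forces, Theorem 3.4 with $F\asymp(N\tau^2)^{1/(2\alpha-2+D)}$ gives risk at most $CLR_0$ for every $m$. Use the output of §3.2 if it exists and $\hat h^{2\alpha}\le R_0$, and use $\nabla\hat V_F$ otherwise. The two unlabelled bounds follow from (5) and the bound on $\hat h$. The exceptional events have probability $O(N^{-2\alpha})$, and all outputs are bounded.

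For general forces, use §3.2 and output zero on failure. With labels, (4) shows that any field in the unit ball of $C^\alpha$ that fits the pairs has risk at most $C(L/m)^{2\alpha/D}$.

*General forces below the threshold.* Apply Theorem 3.2(b) with $a=\pm e_1/2$. The two priors are at $L^2$ distance $1-o(1)$, while their data laws are at total variation distance $o(1)$. So the risk is at least $c$.

*A family of gradient forces.* Let $1/h$ be an integer, and tile the torus into $M=h^{-D}$ cubes with centres $z$. Fix a nonzero smooth $\psi$ supported in $(-\frac12,\frac12)^D$, and put
$$u_\theta(y)=ch^\alpha\sum_z\theta_z\nabla\psi\Big(\frac{y-z}h\Big),\qquad\theta\in\{0,1\}^M,$$
with $c$ so small that $\|u_\theta\|_{C^\alpha}\le\frac12$. Changing one bit changes $u_\theta$ by $c'h^{2\alpha+D}$ in squared $L^2$ norm.

With or without the perturbation $\sum_rv_r$, we have $|\rho_0-1|\le\eta:=C\tau h^{\alpha-1}\le1$. For a large enough constant $C_5$,
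$$M\ge C_5m_0\quad\Longrightarrow\quad N\eta^2\le M/1000.\tag{13}$$

*Labelled pairs.* Take $M\asymp\max\{m_0,m\}$ with $M\ge\max\{C_5m_0,4m\}$, and let $S=\mathrm{id}+\tau u_\theta$. This map preserves each cube, so changing one bit changes $S$ and $\rho_0$ only in that cube.

A shared particle falls in that cube with probability at most $1/4$. The laws of the unshared samples have squared Hellinger distance at most $4N\eta^2/M$. Neighbouring experiments are therefore within $1/2$ in total variation, even with labels. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $ch^{2\alpha}\asymp\min\{R_0,m^{-2\alpha/D}\}$.

For general forces, take $M\asymp m$ with $M\ge4m$. In each cube, let $S$ be either the identity or the time-$\tau$ flow of a divergence-free bump of height $ch^\alpha$. Both marginals are then uniform, and the same argument gives $cm^{-2\alpha/D}$.

These bounds remain valid when labels are withheld.

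*Gradient forces below the threshold.* Take $M\asymp m_0$ with $M\ge C_5m_0$. By the Varshamov–Gilbert bound, there is a set $\Theta$ of at least $2^{M/8}$ words at mutual Hamming distance at least $M/8$. Draw $\theta$ uniformly from $\Theta$, and use the gradient construction of §A.4 with $u_0=u_\theta$.

By (12), $\|u-u_\theta\|_\infty=o(h^\alpha)$. An estimate with squared error below $ch^{2\alpha}$ thus identifies $\theta$. It suffices to show that every decoder $\hat\theta$ fails with probability at least $1/2$.

We first check that $m^2/N=o(M)$. Put $t=N\tau^2\in[1,N]$. Since $D\ge2$, we have $m_\star^{\alpha+1}\le Nt$, and so
$$\frac{m_\star^2}N\le t^{\frac2{\alpha+1}}N^{\frac{1-\alpha}{\alpha+1}}\le t^{\frac{3-\alpha}{\alpha+1}}\le t^{1/\alpha}\le m_0.$$

Let $E=\{\hat\theta=\theta\}\cap G$. On the space that includes all latent variables, $d\mathbb P/d\widetilde{\mathbb P}$ is the product of $\rho_0$ over the unshared early points. Its second moment is at most $e^{N\eta^2}$, so
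$$\mathbb P(E)^2\le e^{N\eta^2}\,\widetilde{\mathbb P}(E).$$

Let $\bar f_\theta$ be the density $\mathbb E_\pi f_\pi$ for a fixed $\theta$. The sets $\{\hat\theta=\theta\}$ partition a space of volume one. Cauchy–Schwarz therefore gives
$$\widetilde{\mathbb P}(E)=\frac1{|\Theta|}\sum_\theta\int_{\hat\theta=\theta}\bar f_\theta\le|\Theta|^{-1/2}\max_\theta\|\bar f_\theta\|_{L^2}.$$
Combining these two bounds with (7) and (13),
$$\mathbb P(E)^4\le2^{-M/8}e^{M/500}e^{m^2/N}\Big(1+\frac2Le^{\alpha M/L}\Big)\le2e^{-M/20}.$$
For large $C_5$, this gives $\mathbb P(\hat\theta=\theta)\le\frac14+\frac3L\le\frac12$. ∎

### A.6 Noisy steps

**Proof of Theorem 3.3(b).** Use the incompressible maps from the proof of Theorem 3.2(b), with $d_i$ capped at one. The letter $h$ now denotes the scale in Theorem 3.3. We repeat the proof of Lemma A.3 with no truncation. Both marginals are uniform given $S$, so Step 2 holds with $\eta=0$. Only the estimate in Step 3 changes.

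The noise has density at most $C\sigma^{-D}$. Using this when $d_i<h$, and Lemma A.4 otherwise, we bound the density of the noisy images by
$$p_y\le\big(CAh^{-(\alpha-1)D}\big)^n\prod_i\max\{d_i,h\}^{-D}.$$

The relevant bijections are now 2-bi-Lipschitz up to an additive error $2\sigma$. In the proof of Lemma A.2, we therefore let $n_i$ count the points within $13\max\{r_i,\sigma\}$ of $y_i$.

Tile the torus by cells of side comparable to $\sigma$, and let $o_i$ be the number of points in the cell of $y_i$. The indices with $r_i\ge\sigma$ have $\sum n_i\le CLn$, as before. For the other indices, summing cell by cell gives $\sum n_i/o_i\le Cn$. By AM–GM and $o^o\le e^o\,o!$, the number of bijections is at most
$$(CL)^n\prod_io_i\le(C'L)^n\prod_i(1+k_i).$$
Here $k_i$ counts the predecessors of $y_i$, in particle order, that lie in its cell.

Since $\sigma\le h$,
$$\int(1+k_i)\max\{d_i,h\}^{-D}\,dy_i\le1+CL(i-1).$$
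Thus (8) and Step 4 apply with $M=1$ and
$$\lambda=CLAh^{-(\alpha-1)D}\frac{m^2}{N^2}\le CL^{2D+1}\Big(\frac m{m_\sigma}\Big)^2\le L^{-2}.$$
The total variation and risk bounds follow as before. ∎

**Proof of Theorem 3.3(a).** We use the following consequence of Giné, Latała and Zinn (2000, Theorem 3.3) and decoupling (de la Peña and Montgomery-Smith, 1995). Let the $Z_a$ be independent, and let each $g_{ab}(Z_a,Z_b)$ have mean zero in either argument. Suppose $H^2$ bounds each of

- $\sup g_{ab}^2$;
- $\sum_{a\ne b}\mathbb Eg_{ab}^2$;
- $\sum_{b\ne a}\mathbb E[g_{ab}^2+g_{ba}^2\mid Z_a]$, for every $a$.

Then $\mathbb P(|\sum_{a\ne b}g_{ab}|>Ct^2H)\le Ce^{-t}$ for $t\ge1$.

Work at scale $h$. For a candidate $P$ and a subcube $Q'$, let $\chi(y,x)$ be the indicator of condition (2), and set
$$g=\chi-\int\chi\,dx-\int\chi\,dy+\iint\chi .$$
The single integrals are at most $C\delta^D$, because $\mathrm{id}+\tau P$ is bi-Lipschitz on $Q$. The double integral is at most $C\delta^Dh^D$. Accept $P$ if $\sum_{i,j}g(Y_i,X_j)\ge m|Q'|/4$ for every subcube.

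The assumption on $h$ gives $Nh^D\ge1$ and $m_\sigma h^D\ge m_\star h^D\ge1$. The inequality above therefore applies to the sum over false pairs, with $H=CN(h\delta)^{D/2}\le Cm_\sigma h^D$. With probability $1-o(1)$, all these sums are at most $CL^2m_\sigma h^D=o(m|Q'|)$ in absolute value.

If no true pair has $\chi=1$, the true pairs contribute at most $Cm\delta^Dh^D\le m|Q'|/8$, for $\tau_0$ small. So an accepted candidate matches a true pair in every subcube. By Lemma A.1, it is within $Ch^\alpha$ of $u$ on $Q$.

It remains to see that $P^*$ is accepted. By Chernoff's bound, with probability $1-o(1)$ each $Q'$ contains at least $m|Q'|/2$ shared particles, and its $h$-neighbourhood contains at most $Cmh^D$. Every true pair with late position in $Q'$ has $\chi=1$. The two subtracted terms in $g$ vanish on true pairs outside that neighbourhood, so they total at most $C\delta^Dmh^D\le m|Q'|/8$. Hence $P^*$ is accepted on every cube, and the error is at most $Ch^\alpha=C\sigma/\tau$. ∎
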